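# Minimax Winners on a Random Clock Maximize Nash Welfare

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning from trajectory comparisons made by anonymous raters, each with a private nonnegative reward. We show that the *Minimax Winner*, the target of Self-Play Preference Optimization (`SPO`), depends decisively on how episodes end. If all episodes have the same length, Markov policies can lose almost every comparison, guaranteeing any constant win rate is NP-hard, and no learner can secure a fair share even for half of the raters. If the lengths are independent and geometric with a large mean, *the Minimax Winner becomes the maximizer of Nash social welfare*. In every communicating MDP, the welfare-optimal policy nearly ties or beats all history-dependent opponents, and every approximate Minimax Winner gives the raters nearly the same returns as that policy. Under mixing, the winner is stationary and the `SPO` gradient approximates the gradient of Nash welfare. In ergodic MDPs, self-play learns the winner in polynomial time from one bit per rater, with no reward model and no dependence on the number of rater types.

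## 1 Introduction

Reinforcement learning from human feedback (RLHF) trains a policy from comparisons of trajectories. When raters disagree, their pooled comparisons can be intransitive, so that no single reward explains them. Swamy et al. (2024) therefore aim for a Minimax Winner (MW), a policy that wins at least half the time against every opponent. Their algorithm, `SPO`, has one no-regret learner play against itself.

Their case for the MW rests on three further hopes: that one ordinary policy can play it, that it serves every large group of raters, and that it can be found efficiently. Their sequential guarantee does not establish these. It keeps a learner at each of exponentially many histories, uses exact expectations, and returns a mixture of iterates. We show that at a fixed horizon all three hopes fail, even when each rater simply compares sums of Markovian rewards.

Our main result is that all three are met when episodes are long and of random length. Two observations explain why. First, ***a random length turns an ordinal vote into cardinal information.*** Suppose two policies earn $J'$ and $J$ per step for some rater. With long independent geometric lengths, the rater prefers the first with probability about $J'/(J'+J)$. Near $J'=J$, this moves like $\log J'$. Second, ***a concave length distribution makes gambling useless.*** An opponent gains nothing by sacrificing some raters to win narrowly with others, however it uses its memory.

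| Worst case over ergodic MDPs | Fixed length | Geometric length, $H\to\infty$ |
|---|---|---|
| Win rate a Markov policy can guarantee | arbitrarily small | $1/2-O(1/H)$ |
| Finding a winner | NP-hard at any constant win rate | polynomial time |
| Fraction of its optimum that half the population can be guaranteed | arbitrarily small | $1/2-o(1)$ |

We make three contributions.

**1. We identify the Minimax Winner.** With geometric lengths it is the Nash welfare optimum, and it is essentially unique (Theorems 2.2 and 2.3). The bounds involve neither the number of states nor the number of raters.

**2. We show that the random length is responsible.** Each conclusion fails at a fixed length (Theorem 2.6). Among smooth length distributions, stationary policies always suffice exactly when the density is nonincreasing (Theorem 2.7).

**3. We show that self-play finds the winner.** The on-policy `SPO` gradient is nearly half the gradient of Nash welfare (Theorem 2.9). This gives a polynomial-time learner whose output is a single stationary iterate (Theorem 2.10).

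**Appendix A discusses related work**, including the voting theorem of Coughlin and Nitzan (1981), which is the closest ancestor of our first observation.

## 2 Reinforcement Learning from Human Feedback on a Random Clock

We first set up the model, then characterize its winners, and finally learn one. All proofs are in Appendix B.

### 2.1 Preliminaries

Consider a finite MDP $\langle\mathcal S,\mathcal A,\mathcal T\rangle$ with any initial distribution. A *policy* may be randomized and history-dependent, so trajectory-level mixtures are policies. A policy is *Markov* if it uses only the state and the time, and *stationary* if it uses only the state.

**Clocks.** A rollout $\xi=(s_1,a_1,\dots,s_T,a_T)$ has length $T=\lceil HY\rceil$. The variable $Y>0$ has distribution function $F$, is drawn independently for each rollout, and is hidden from the policy.

- The *fixed clock* has $Y=1$ and integer $H$.
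- A *decreasing clock* has a nonincreasing density on $(0,\infty)$, scaled to be at most $1$. Then $F$ is concave and $1$-Lipschitz on $[0,\infty)$. Uniform truncation is an example.
- The *geometric clock* is the decreasing clock with $F(y)=1-e^{-y}$. It is ordinary discounting, implemented as random termination.

**Raters.** A rater $v$ is drawn from a finite population with arbitrary size and weights. She has a reward $r_v:\mathcal S\times\mathcal A\to[0,1]$ and a return $R_v(\xi)=\sum_{t\le T}r_v(s_t,a_t)$. Her choices satisfy $P_v(\xi\succ\xi')+P_v(\xi'\succ\xi)=1$ and, for a parameter $\tau\ge1$,

$$P_v(\xi\succ\xi')\le \exp\big((R_v(\xi)-R_v(\xi'))/\tau\big).\tag{1}$$

This allows exact comparisons, Bradley–Terry noise at personal temperatures up to $\tau$, and intransitive behavior on close calls. The learner never sees $v$.

Let $P=\mathbb E_vP_v$, $\mathcal P_v=2P_v-1$ and $\mathcal P=2P-1$. We extend these to policies by averaging over independent rollouts. We call $\pi$ an *$\epsilon$-MW* if

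$$\mathsf{Gap}(\pi)\triangleq\sup_{\pi'}\mathcal P(\pi',\pi)\le\epsilon,$$

where the supremum is over all policies.

**Dynamics.** We use the same $\tau$ in the following conditions, enlarging it if necessary.

**Definition 2.1.** The MDP is

- *communicating* if, for all $s,s'$, some policy moves from $s$ to $s'$ in expected time at most $\tau$;
- *mixing* if every stationary $\pi$ has a unique stationary state-action distribution $d^\pi$, and for every $f:\mathcal S\times\mathcal A\to[0,1]$ some $h:\mathcal S\to[0,\tau]$ solves
$$h(s)=\mathbb E_{a\sim\pi(s),\,s'\sim\mathcal T(s,a)}\big[f(s,a)-\langle d^\pi,f\rangle+h(s')\big];\tag{2}$$
- *ergodic* if all expected hitting and return times are at most $\tau$ under every stationary policy.

Ergodic MDPs are communicating and mixing, and they satisfy $d^\pi(s)\ge1/\tau$. Mixing permits very large state spaces. A stream of i.i.d. prompts is mixing with $\tau=1$. Any episodic task of length $L$ that restarts on completion is mixing with $\tau=L$. This remains true when the state is the whole history of the current episode, so utilities may be non-Markovian within episodes.

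### 2.2 A Brief Introduction to Nash Welfare

Let $\mathcal D$ be the polytope of distributions $d$ on $\mathcal S\times\mathcal A$ with $\sum_a d(s',a)=\sum_{s,a}d(s,a)\mathcal T(s'|s,a)$ for all $s'$. Each $d\in\mathcal D$ is stationary for the policy $\pi_d(a|s)\propto d(s,a)$, defined arbitrarily where $d(s)=0$. Write $J_v(d)=\langle d,r_v\rangle$, and under mixing write $J_v(\pi)=J_v(d^\pi)$. Set

$$u=\max_{d\in\mathcal D}\min_vJ_v(d),\qquad \kappa=\tau/u.$$

Our positive results assume $u>0$ and $H\ge\kappa$. In an ergodic MDP with each reward normalized to have maximum $1$, the bound $u\ge1/(\tau|\mathcal A|)$ holds for every population.

The *Nash welfare* (Nash, 1950) is the concave function $W(d)=\mathbb E_v\log J_v(d)$. Let $d^\star$ maximize it and put $J_v^\star=J_v(d^\star)$. First-order optimality gives

$$\mathbb E_v\big[J_v(d)/J_v^\star\big]\le1\qquad\text{for all }d\in\mathcal D.\tag{3}$$

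This is *proportional fairness* (see Fain et al., 2016). It implies that no alternative improves every member of a group of weight $\alpha$ by a factor greater than $1/\alpha$.

For example, take one state and two actions. Suppose 51% of raters value only the first action and 49% only the second. With exact comparisons and a fixed clock, the unique MW always plays the first action. Nash welfare is maximized by playing the actions in proportion $51:49$. On a long geometric clock, the majority's favorite policy beats that split with probability only about $0.51/1.51\approx0.34$.

### 2.3 A Random Clock is All You Need

If the MDP is mixing, let $\pi^\star=\pi_{d^\star}$ and $\varepsilon_H=10\kappa/H$.

If it is only communicating, let $\varepsilon_H=14\sqrt{\kappa/H}$, and let $\pi^\star$ repeat the following block: draw a state from $d^\star$, travel there in expected time at most $\tau$, and follow $\pi_{d^\star}$ for $\lceil\sqrt{\tau uH}\rceil$ steps.

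**Theorem 2.2.** *On any decreasing clock, $\pi^\star$ is an $\varepsilon_H$-MW.*

*Proof Sketch.* Measure each rater's return in units of $HJ_v^\star$. The return of $\pi^\star$ is then close to $Y$, so a trajectory with return $X$ beats it with probability about $F(X)$. By (3), no opponent can make the population average of $X$ exceed its own clock in expectation, up to lower-order terms. Jensen's inequality bounds its win rate by about $\mathbb EF(Y)=1/2$. $\square$

Next we prove a converse. Any policy that comes close to tying $\pi^\star$ must give the raters nearly the same returns, trajectory by trajectory.

**Theorem 2.3.** *Use the geometric clock. Let $\pi$ be any policy with $\mathcal P(\pi^\star,\pi)\le\epsilon$, such as any $\epsilon$-MW. Suppose $\epsilon\ge0$ and $\delta\triangleq\epsilon+\varepsilon_H\le1$. Then*

$$\mathbb E_{v,\,\xi\sim\pi}\left|\frac{R_v(\xi)}{J_v^\star}-T\right|\le5H\sqrt{\delta\log(e/\delta)}\qquad\text{and}\qquad\mathsf{Gap}(\pi)\le5\delta^{1/3}.$$

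**Corollary 2.4.** *In this setting, any group of weight $\alpha$ with a common reward $r$ has expected return under $\pi$ at least*

$$\Big(\alpha-5\sqrt{\delta\log(e/\delta)}\Big)\,H\max_{d\in\mathcal D}\langle d,r\rangle.$$

**Corollary 2.5.** *On the geometric clock, run `SPO` with any learner whose regret against $\pi^\star$, namely $\sum_{k\le K}\mathcal P(\pi^\star,\pi_k)$, is at most $\mathsf{Reg}(K)\ge0$. Then*

$$\frac1K\sum_{k\le K}\mathsf{Gap}(\pi_k)\le5\big(\mathsf{Reg}(K)/K+2\varepsilon_H\big)^{1/3}.$$

Thus most individual iterates are approximate winners, and no averaging is needed. The characterization is also robust. Replacing a $\beta$-fraction of the raters by arbitrary ones changes $\mathcal P$ by at most $2\beta$, which only adds $2\beta$ to $\epsilon$.

Three questions clarify the scope of these results.

**Q1: *Would long episodes of a fixed length do as well?*** They would not.

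**Theorem 2.6.** *On the fixed clock, the following hold in ergodic MDPs whose raters compare returns exactly and split ties evenly.*

*(a) Fix $m\ge2$, any $H$, and any learner that makes arbitrarily many comparisons. There is an instance with one state, $m$ actions and two equal groups in which the learner's output gives one group at most $1/m$ of its optimal expected return.*

*(b) For $m\ge2$ and $H\ge4m^4$, there is an instance with one state and $m$ actions in which every Markov policy wins with probability at most $2/m$ against some other Markov policy.*

*(c) Fix $c>0$. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm outputs, with probability at least $1/2$, an efficiently executable policy that wins with probability at least $c$ against every opponent. This holds even if the MDP and all rewards are given, $u\ge1/2$, $\tau=|\mathcal S|$, and $H\ge|\mathcal S|$ is any prescribed polynomial in $|\mathcal S|$.*

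On a decreasing clock, by contrast, $\pi^\star$ is obtained from a concave program over $\mathcal D$.

**Q2: *Would any random clock do?*** No. For bounded, continuously differentiable densities on $(0,\infty)$, our condition is necessary.

**Theorem 2.7.** *Suppose $Y$ has a density that is strictly increasing on some interval. There is an instance with one state, two actions and two raters for which $\liminf_{H\to\infty}\inf_{\pi\text{ stationary}}\mathsf{Gap}(\pi)>0$.*

**Q3: *Must returns be additive?*** No. Raters may insist on a balance of several criteria over the whole trajectory.

**Proposition 2.8.** *In a mixing MDP, let $R_v(\xi)=\min_{r\in\mathcal R_v}\sum_{t\le T}r(s_t,a_t)$ and $J_v(d)=\min_{r\in\mathcal R_v}\langle d,r\rangle$, where each $\mathcal R_v$ is a compact convex set of rewards in $[0,1]$. Then Theorems 2.2 and 2.3 hold with some $\varepsilon_H$ that tends to $0$ as $H\to\infty$.*

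### 2.4 `SPO` as Nash Welfare Ascent

In practice, `SPO` takes policy gradient steps on its win rate against itself. On the geometric clock, these steps approximately ascend one fixed objective.

For a stationary $\pi$, let $h_v$ solve (2) for $f=r_v$. Define the advantage $A_v^\pi(s,a)=r_v(s,a)-J_v(\pi)+\mathbb E[h_v(s')\mid s,a]-h_v(s)$.

**Theorem 2.9.** *Use the geometric clock in a mixing MDP with $H\ge\tau^2$. Let $\pi$ be stationary with $J_v(\pi)>0$ for all $v$. Suppose that, for every $s$, $g(s,a)$ has mean $0$ and variance at most $\sigma^2$ under $a\sim\pi(s)$. Then, for a universal constant $C$,*

$$\left|\,\mathbb E_{\xi,\xi'\sim\pi}\Big[\mathcal P(\xi,\xi')\sum_{t\le T}g(s_t,a_t)\Big]-\frac12\,\mathbb E_v\frac{\langle d^\pi,gA_v^\pi\rangle}{J_v(\pi)}\right|\le\frac{C\sigma\tau}{\sqrt H}\,\mathbb E_v\frac1{J_v(\pi)},$$

*where the sum runs along $\xi$.*

Take $g$ to be the score function of any differentiable policy parameterization. The first term is then the `SPO` policy gradient. By the policy gradient theorem, the second is half the derivative of $W$.

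Algorithm 1 feeds this gradient to a no-regret learner at each *state*.

> **Algorithm 1: `SPO` (Geometric Clock Version)**
>
> **Input:** iterations $K$, step size $\eta$, exploration floor $\zeta$. Initialize $\pi_1$ to be uniform.
>
> **For** $k=1,\dots,K$:
> 1. Sample $\xi,\xi'\sim\pi_k$. A fresh rater returns $y=1$ if she prefers $\xi$, and $y=-1$ otherwise.
> 2. Run $\pi_k$ once more, with no clock or rater, until every state has been visited twice. Let $\ell(s)$ be the time between the first two visits to $s$.
> 3. Along $\xi$, compute $\hat Q_k(s,a)=y\,\ell(s)\sum_{t\le T}\mathbf 1[s_t=s]\Big(\frac{\mathbf 1[a_t=a]}{\pi_k(a|s)}-1\Big)$.
> 4. Let $\pi_{k+1}(\cdot|s)$ be the Euclidean projection of $\pi_k(\cdot|s)+\eta\hat Q_k(s,\cdot)$ onto $\{p\in\Delta(\mathcal A):p\ge\zeta\}$.
>
> **Return** $\hat\pi=\pi_k$ for a uniformly random $k\le K$.

**Theorem 2.10.** *There is a universal constant $C'$ such that the following holds in every ergodic MDP. Let $0<\epsilon\le1/4$, and take*

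$$H\ge\frac{C'\tau^3\kappa^2|\mathcal A|}{\epsilon^3},\quad K\ge\frac{32\tau^3|\mathcal A|^2H}{\epsilon^3},\quad\zeta=\frac{\epsilon}{\tau|\mathcal A|},\quad\eta=\sqrt{\frac{\zeta}{2\tau^2|\mathcal A|HK}}.$$

*Then $\mathbb E\,W(d^{\hat\pi})\ge W(d^\star)-6\epsilon$ and $\mathbb E\,\mathsf{Gap}(\hat\pi)\le2\sqrt\epsilon$.*

The algorithm knows neither the transitions nor the rewards. Since $|\mathcal S|\le\tau$, its expected running time at the smallest allowed $H$ and $K$ is polynomial in $\kappa$, $|\mathcal A|$ and $1/\epsilon$.

## 3 Discussion

Winning majority comparisons and treating minorities proportionally are usually regarded as competing goals. On a long geometric clock they select the same policy, and self-play finds it.

The result has limits. Changing the clock changes the game, so we do not solve the fixed-horizon problem, which Theorem 2.6 shows is intractable. Episodes must be long relative to $\kappa$, and irreversible decisions are excluded. Raters must value total reward rather than reward per step, with zero meaning that they get nothing. Finally, the exponents in Theorem 2.10 are large and unlikely to be optimal, and we report no experiments.

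## A Related Work

**Minimax Winners in RL.** Dudík et al. (2015), Munos et al. (2024) and Swamy et al. (2024) learn MWs for general preferences. Efficient sequential methods need more structure. Wang et al. (2023) obtain one for preferences between final states. Colaço Carr et al. (2026) prove that stationary policies suffice, and can be found in polynomial time, when the preference is an average of margins between single steps. Both games are bilinear in occupancy measures. A population that votes on whole trajectories does not give a bilinear game, and Theorem 2.6 shows that those conclusions fail for it at a fixed horizon.

**Fairness from Comparisons.** Zhong et al. (2024) and Ahmed and Ghasemi (2026) optimize Nash welfare over a fixed list of parties. For anonymous comparisons among $M$ alternatives, Kim et al. (2025) show that no method can guarantee more than a $2/M$ fraction of proportional shares. Ge et al. (2026) show that one comparison per voter does not identify second moments of general linear utilities, and they approach Nash welfare with richer queries. Theorem 2.6(a) adapts their example of opposed voters. We avoid these barriers because rewards are nonnegative and the compared trajectories have unequal lengths.

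**Origins of the Ideas.** Coughlin and Nitzan (1981) proved that if voters are *assumed* to choose with probability $J'/(J'+J)$, then two-candidate competition maximizes Nash welfare. Bell and Cover (1980) showed that log-optimal investment, preceded by a fair randomization, solves the game of ending richer than an opponent. Our proof of Theorem 2.2 uses (3) much as they use their optimality condition. Here the voting rule is derived from the clock, and the opponent may be any adaptive policy in an MDP. The exponential limit of geometric sums is Rényi's theorem, and Step 1 of Appendix B.7 is a Markov analogue of bounds of Brown (1990). Running one learner per state is due to Even-Dar et al. (2009).

## B Proofs

### B.1 Three Lemmas

In this subsection the clock is decreasing, and $F=0$ on the negative axis. Put $X_v(\xi)=R_v(\xi)/(HJ_v^\star)$. Applying (3) to the $d$ that attains $u$ gives

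$$\mathbb E_v[1/J_v^\star]\le1/u.\tag{4}$$

**Lemma B.1.** *For every policy $\pi$, with $v$ and $\xi\sim\pi$ independent, $\mathbb E[X_v(\xi)\mid Y]\le Y+2\kappa/H$.*

*Proof.* Let $w=\mathbb E_v[r_v/J_v^\star]$, which takes values in $[0,1/u]$ by (4). A mixing MDP is unichain. In a finite unichain or communicating MDP, the optimality equation

$$\bar w+h(s)=\max_a\{w(s,a)+\mathbb E[h(s')\mid s,a]\}$$

has a solution with constant $\bar w$ (Puterman, 1994, Chapters 8–9). A stationary distribution $d$ of the greedy policy has $\langle d,w\rangle=\bar w$, so $0\le\bar w\le1$ by (3). Under any policy, $\sum_{t\le n}(w(s_t,a_t)-\bar w)+h(s_{n+1})$ is a supermartingale.

We claim that $\max h-\min h\le\kappa$. Under mixing, $uh$ solves (2) for the greedy policy and $f=uw$, and solutions of (2) differ by constants. In a communicating MDP, stopping the supermartingale at the end of a trip from $s$ to $s'$ gives $h(s')-h(s)\le\bar w\tau\le\kappa$.

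Hence $\mathbb E\sum_{t\le n}w(s_t,a_t)\le n+\kappa$ for every $n$. The clock is independent of the process, $T\le HY+1$, and $\kappa\ge1$. The lemma follows. $\square$

Say that $\pi$ *keeps pace with error $\rho$* if $P(\xi\succ\pi)\le\mathbb E_vF(X_v(\xi))+\rho$ for every trajectory $\xi$.

**Lemma B.2.** *Such a policy has $\mathsf{Gap}(\pi)\le2\rho+4\kappa/H$.*

*Proof.* Let $\xi$ come from any opponent. Jensen's inequality conditional on $Y$, together with Lemma B.1, gives $\mathbb EF(X_v(\xi))\le\mathbb EF(Y+2\kappa/H)\le\frac12+2\kappa/H$. $\square$

**Lemma B.3.** *Fix $v$, $\pi$, $J>0$ and $\beta\ge0$, and let $\theta=\tau/(HJ)$. If $\Pr_{\xi'\sim\pi}[R_v(\xi')\le z]\le F(\frac z{HJ})+\beta$ for all $z\ge0$, then*

$$P_v(\xi\succ\pi)\le F\Big(\frac{R_v(\xi)}{HJ}\Big)+\beta+\theta\quad\text{for all }\xi.$$

*The same holds with both bounds reversed and with $-\beta,-\theta$ in place of $\beta,\theta$.*

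*Proof.* Let $Z$ be exponential with mean $\tau$. Applying (1) in both orders gives

$$\Pr_Z[R_v(\xi')\le R_v(\xi)-Z]\le P_v(\xi\succ\xi')\le\Pr_Z[R_v(\xi')\le R_v(\xi)+Z].$$

Average over $\xi'$ and use that $F$ is $1$-Lipschitz. $\square$

### B.2 Proof of Theorem 2.2

Fix a rater and run the policy without stopping. Let $R_n$ be her return after $n$ steps, and let $N_z=\min\{n:R_n>z\}$ for $z\ge0$. The event $R_T\le z$ implies $HY<N_z$. By concavity,

$$\Pr[R_T\le z]\le\mathbb EF(N_z/H)\le F(\mathbb EN_z/H).\tag{5}$$

**Mixing case.** Take any stationary $\pi$ with $J=J_v(\pi)>0$, and let $h$ solve (2) for $r_v$. Then

$$M_n=R_n-nJ+h(s_{n+1})-h(s_1)$$

is a martingale. Optional stopping gives $J\,\mathbb E[N_z\wedge n]\le z+1+\tau$. So, from every initial state,

$$\mathbb EN_z\le(z+2\tau)/J.\tag{6}$$

Combining (5), (6) and Lemma B.3,

$$P_v(\xi\succ\pi)\le F\Big(\frac{R_v(\xi)}{HJ_v(\pi)}\Big)+\frac{3\tau}{HJ_v(\pi)}.\tag{7}$$

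By (4), $\pi^\star$ keeps pace with error $\rho=3\kappa/H$.

**Communicating case.** Let $L=\lceil\sqrt{\tau uH}\rceil$ and $J=J_v^\star$. The rewards collected in the $L$-step parts of successive blocks are i.i.d., lie in $[0,L]$, and have mean $LJ$. By Wald's identity, the expected number of blocks needed for their sum to exceed $z$ is at most $(z+L)/(LJ)$. Given the past, each block has expected length at most $L+\tau$. Hence

$$\mathbb EN_z\le(1+\tau/L)\,z/J+(L+\tau)/J.$$

Concavity gives $F((1+c)x)\le(1+c)F(x)\le F(x)+c$ for $c,x\ge0$. By (5), Lemma B.3 and (4), $\pi^\star$ keeps pace with error

$$\rho=\frac\tau L+\frac{L+2\tau}{uH}\le5\sqrt{\kappa/H}.$$

In both cases $2\rho+4\kappa/H\le\varepsilon_H$, and Lemma B.2 finishes the proof. $\square$

### B.3 Proofs of Theorem 2.3 and Corollaries 2.4 and 2.5

Draw $v$ and $\xi\sim\pi$, let $Y$ be the clock of $\xi$, and write $X=X_v(\xi)$. The slack in Jensen's inequality is

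$$B=F(Y)+e^{-Y}(X-Y)-F(X)=e^{-Y}\big(e^{Y-X}-1-(Y-X)\big)\ge0.$$

Since $\pi^\star$ keeps pace with error $\rho$, Lemma B.1 gives

$$\frac{1-\epsilon}2\le P(\pi\succ\pi^\star)\le\mathbb EF(X)+\rho\le\frac12+\frac{2\kappa}H-\mathbb EB+\rho.$$

Therefore $\mathbb EB\le\delta/2$.

**Returns.** Let $Z=(Y-X)_+\le Y$ and $L=\log(e/\delta)$, so that $L\ge1$ and $\delta L\le1$. We have $B\ge e^{-Y}Z^2/2$. By Cauchy–Schwarz,

$$\mathbb EZ\le\sqrt{\mathbb E[e^{-Y}Z^2]\;\mathbb E[e^Y\mathbf 1_{Y\le L}]}+\mathbb E[Y\mathbf 1_{Y>L}]\le\sqrt{\delta L}+(L+1)e^{-L}\le2\sqrt{\delta L}.$$

Using Lemma B.1 and $\delta\ge10\kappa/H$,

$$\mathbb E|X-T/H|\le\mathbb E[X-Y]+2\,\mathbb EZ+1/H\le3\kappa/H+4\sqrt{\delta L}\le5\sqrt{\delta L}.$$

**Gap.** The quantity $B$ is the Bregman divergence of $a\log a$ between $e^{-Y}$ and $e^{-X}$. That function is $1$-strongly convex on $(0,1]$, so $\mathbb E(F(X)-F(Y))^2\le\delta$. Since $F(Y)$ is uniform and independent of $v$, for every $x\ge0$,

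$$\Pr[X\le x\mid v]\le F(x)+\delta^{1/3}+\Pr\big[|F(X)-F(Y)|>\delta^{1/3}\,\big|\,v\big].$$

By Markov's inequality, the last term averages to at most $\delta^{1/3}$ over $v$. By Lemma B.3 and (4), $\pi$ keeps pace with error $2\delta^{1/3}+\kappa/H$. Lemma B.2 gives $\mathsf{Gap}(\pi)\le4\delta^{1/3}+6\kappa/H\le5\delta^{1/3}$. $\square$

**Corollary 2.4.** Let $J^\star$ be the common value of $J_v^\star$ in the group. Restrict the first bound to the group and use $\mathbb ET\ge H$. The group's expected return is then at least $HJ^\star(1-5\sqrt{\delta L}/\alpha)$, and it is also nonnegative. By (3), $J^\star\ge\alpha\max_d\langle d,r\rangle$. $\square$

**Corollary 2.5.** Let $\epsilon_k=\mathcal P(\pi^\star,\pi_k)_+$. Theorem 2.2 gives $\epsilon_k\le\mathcal P(\pi^\star,\pi_k)+\varepsilon_H$. Theorem 2.3 gives $\mathsf{Gap}(\pi_k)\le5(\epsilon_k+\varepsilon_H)^{1/3}$, which holds trivially if $\epsilon_k+\varepsilon_H>1$. Average over $k$ and use concavity of the cube root. $\square$

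### B.4 Proof of Theorem 2.6

**(a)** In instance $i$, the two groups have rewards $\mathbf 1[a=i]$ and $\mathbf 1[a\ne i]$. Their returns sum to $H$, so every comparison is a fair coin. The law of the output therefore does not depend on $i$. Some action $i$ is played at most $H/m$ times in expectation, while the first group's optimum is $H$.

**(b)** Take $m$ equally weighted raters with $r_i(a)=\mathbf 1[a=i]$. Under a Markov policy, the number $n_i$ of plays of action $i$ is a sum of independent indicators. Its variance is at most its mean $\mu_i$. Assume without loss of generality that $\mu_1\ge H/m$.

The opponent plays each $i\ne1$ exactly $\lfloor\mu_i+H/m^2\rfloor$ times, which uses at most $H$ steps, and otherwise plays action $1$. Rater $i\ne1$ strictly prefers the opponent unless $n_i\ge\mu_i+H/(2m^2)$. By Chebyshev's inequality, the Markov policy wins with probability at most

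$$\frac1m+\frac1m\sum_{i\ne1}\frac{4m^4\mu_i}{H^2}\le\frac1m+\frac{4m^3}H\le\frac2m.$$

**(c)** We use the gap form of the theorem of Dinur et al. (2005). For every $\beta>0$ there is a constant $b$ such that the following is NP-hard. Given a hypergraph with edges of size at most $b$ and vertex weights summing to $1$, distinguish between these cases:

- *Yes:* some independent set has weight at least $1-\beta$.
- *No:* every independent set has weight at most $\beta$.

A set is independent if it contains no whole edge. Take $\beta=c/2$.

Let the states be the edges, visited in a fixed cycle. At each state, an action names one vertex of that edge. The raters are the vertices, with their weights. A rater receives reward $1/2$ when she is named and $1$ otherwise.

In a Yes instance with independent set $I$, some opponent never names a vertex of $I$. Let $U$ be the set of vertices never named in a rollout of our policy. Since every edge is visited, $U$ is independent. A rater in $I$ prefers our rollout with probability $1/2$ if she is in $U$, and never otherwise. A win rate of $c$ thus forces

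$$c\le\beta+\tfrac12\,\mathbb E[\mathrm{weight}(U)].$$

So $\mathbb E[\mathrm{weight}(U)]\ge c$, and $U$ has weight greater than $\beta$ with probability at least $c/2$. This never happens in a No instance. Repeating the experiment gives an $\mathsf{RP}$ algorithm for the gap problem. $\square$

### B.5 Proof of Theorem 2.7

Take two equally weighted exact raters with $r_i(a)=\mathbf 1[a=i]$. Suppose that some stationary policies have gap tending to $0$ along a sequence $H\to\infty$. Pass to a subsequence on which their probability of action $1$ tends to $p$. Their returns, divided by $H$, converge in law to $(pY',(1-p)Y')$, where $Y'$ is their clock.

Let $\phi(0)=0$ and $0\le\phi'\le1$. Consider the opponent that has played action $1$ exactly $\lfloor H\phi(n/H)\rfloor$ times after $n$ steps. If $0<p<1$, its win rate tends to

$$V(\phi)=\frac12\,\mathbb E\left[F\Big(\frac{\phi(Y)}p\Big)+F\Big(\frac{Y-\phi(Y)}{1-p}\Big)\right].$$

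For $\phi(y)=py$ this equals $1/2$.

In the interior of the given interval, $F$ is strictly convex and the density is positive. Let $\phi_\pm(y)=py\pm\psi(y)$, where $\psi$ is a nonzero smooth bump with compact support in that interior. Take $\psi$ small enough that $0\le\phi_\pm'\le1$ and that the perturbed arguments of $F$ stay in the interval. Strict convexity gives $V(\phi_+)+V(\phi_-)>1$. One of these two opponents therefore contradicts the vanishing gap.

If $p=0$, take $\phi(y)=qy$ with $q>0$. The win rate tends to $\frac12+\frac12\Pr[(1-q)Y>Y']$, which exceeds $1/2$ for small $q$. The case $p=1$ is symmetric. $\square$

### B.6 Proof of Proposition 2.8

The supergradients of $\log J_v$ at $d^\star$ are the vectors $r/J_v^\star$ with $r\in\mathcal R_v$ and $\langle d^\star,r\rangle=J_v^\star$. By optimality, we can choose such $r_v$ so that $\mathbb E_v[\langle d,r_v\rangle/J_v^\star]\le1$ on $\mathcal D$. This gives (4). It also gives Lemma B.1, because $R_v(\xi)\le\sum_tr_v(s_t,a_t)$. Lemmas B.2 and B.3 and the proof of Theorem 2.3 make no other use of additivity.

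Under $\pi^\star$, the ergodic theorem gives $X_v\to Y$ in law as $H\to\infty$. Since $F$ is continuous, the distribution functions converge uniformly. By Lemma B.3, $\pi^\star$ keeps pace with some error $\rho_H\to0$. Take $\varepsilon_H=2\rho_H+10\kappa/H$. $\square$

### B.7 Proof of Theorem 2.9

Fix a rater and use the notation of the mixing case in Appendix B.2. Write $A=A_v^\pi$ and $\theta=\tau/(HJ)\ge1/H$. It suffices to bound her contribution to the error by $O(\sigma\theta\sqrt H)$. All implied constants are universal.

**Step 1: the win rate.** Let

$$q(x)=\Pr[R_T>xHJ]=\mathbb E\exp\big(-(N_{xHJ}-1)/H\big).$$

Jensen's inequality and (6) give $q(x)\ge e^{-x-2\theta}$. Applying them from the state reached after time $N_{xHJ}$ gives $q(x+y)\ge q(x)e^{-y-2\theta}$ for $y\ge0$. Also, $\mathbb ER_T\le(H+1)J+\tau$. Splitting the integral at $x$,

$$1+2\theta\ge\int_0^\infty q\;\ge\;e^{-2\theta}\big(1-e^{-x}+q(x)\big).$$

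Hence $q(x)\le e^{-x}+e^{4\theta}-1$. This gives $q(x)\le e^{-x}+7\theta$ when $\theta\le1/4$, and that bound is trivial otherwise. By Lemma B.3 and (7), every $\xi$ satisfies

$$\Big|\mathcal P_v(\xi,\pi)-\big(1-2e^{-R_v(\xi)/(HJ)}\big)\Big|\le16\theta.\tag{8}$$

**Step 2: moments.** Let $r_t=r_v(s_t,a_t)$ and $D_t=M_t-M_{t-1}$, so that $|D_t|\le2\tau$. Square the identity $D_t+h(s_t)=r_t-J+h(s_{t+1})$, take expectations, and sum over $t$. We have $(r_t-J)^2\le r_t+J$ and $(r_t-J)h(s_{t+1})\le\tau r_t$. So, from every initial state,

$$\mathbb E\sum_{t\le n}D_t^2\le(1+2\tau)\,\mathbb ER_n+nJ+\tau^2\le4\tau(nJ+\tau)\triangleq V_n.$$

Applying this conditionally after each step gives $\mathbb E(\sum_{t\le n}D_t^2)^2\le4\tau^2V_n+2V_n^2\le3V_n^2$. Burkholder's inequality states that $\mathbb EM_n^4=O\big(\mathbb E(\sum_{t\le n}D_t^2)^2\big)$. Since $|R_n-nJ-M_n|\le\tau$,

$$\mathbb E(R_n-nJ)^4=O(V_n^2).\tag{9}$$

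Next, $A(s_t,a_t)=\mathbb E[D_t\mid s_t,a_t]$. Starting in stationarity and letting $n\to\infty$ gives $\langle d^\pi,A^2\rangle\le4\tau J$.

**Step 3: linearization.** Let $G_n=\sum_{t\le n}g(s_t,a_t)$. This is a martingale with $\mathbb EG_n^2\le n\sigma^2$, so $\mathbb E|G_T|\le\sigma\sqrt{2H}$. Let $c(s)=\mathbb E_{a\sim\pi(s)}[g(s,a)A(s,a)]$ and $\bar c=\langle d^\pi,gA\rangle$. Then $|c|\le2\tau\sigma$, and Step 2 gives $|\bar c|/J\le2\sigma\sqrt{\theta H}$.

If $\theta\ge1$, both terms in the theorem are already $O(\sigma\theta\sqrt H)$. So assume $\theta<1$.

Orthogonality of martingale increments gives $\mathbb E[G_nM_n]=\sum_{t\le n}\mathbb Ec(s_t)$. By (2), applied to an affine rescaling of $c$, this equals $n\bar c+O(\tau^2\sigma)$. Therefore

$$\mathbb E[G_n(R_n-nJ)]=n\bar c+O\big(\tau\sigma(\tau+\sqrt n)\big).$$

Expand $1-2e^{-x}$ around $y=n/H$. Its second derivative is bounded on $x\ge0$, so Cauchy–Schwarz and (9) control the remainder. Using $V_n/(HJ)^2=4(\theta y+\theta^2)$, we obtain

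$$\mathbb E\Big[G_n\big(1-2e^{-R_n/(HJ)}\big)\Big]=2ye^{-y}\,\frac{\bar c}J+O\Big(\sigma\theta\big(\tau+\sqrt n\,(1+y)\big)\Big).$$

Now average over $n=T$. The remainder becomes $O(\sigma\theta\sqrt H)$, because $\tau\le\sqrt H$. Since $\mathbb E[2Ye^{-Y}]=1/2$ and $|T/H-Y|\le1/H$, the main term becomes $\bar c/(2J)+O(\sigma\theta)$. Finally, replacing the exponential by $\mathcal P_v(\xi,\pi)$ costs at most $16\theta\,\mathbb E|G_T|$, by (8). $\square$

### B.8 Proof of Theorem 2.10

Define the deterministic quantities

$$\Lambda(d)=\mathbb E_{\hat\pi}\mathbb E_v\frac{J_v(d)}{J_v(\hat\pi)},\qquad\Lambda^\star=\max_{d\in\mathcal D}\Lambda(d),\qquad\mu=\mathbb E_{\hat\pi}\mathbb E_v\frac1{J_v(\hat\pi)}\le\frac{\Lambda^\star}u.$$

They are finite because $d^{\pi_k}(s,a)\ge\zeta/\tau$. We first show that $\Lambda^\star\le1+6\epsilon$.

Let $d$ attain $\Lambda^\star$, and put $d'=(1-\epsilon)d+\epsilon d^{\pi_1}$. Then $\Lambda(d')\ge(1-\epsilon)\Lambda^\star$. The policy $\pi'=\pi_{d'}$ is a feasible comparator, since $\pi'(a|s)\ge d'(s,a)\ge\zeta$.

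**Regret.** Condition on $\pi_k$. The return time $\ell(s)$ is independent of $(\xi,\xi',y)$, and it has mean $1/d^{\pi_k}(s)$ by Kac's formula. The expected remaining time to return is always at most $\tau$. So the inequality $\ell^2\le2\sum_{0\le t<\ell}(\ell-t)$ gives $\mathbb E\,\ell(s)^2\le2\tau^2$.

The sum in step 3 of Algorithm 1 is a martingale stopped at an independent time, and its second moment is at most $2H/\zeta$. Hence

$$\mathbb E\|\hat Q_k(s,\cdot)\|_2^2\le\Gamma^2\triangleq4\tau^2|\mathcal A|H/\zeta.$$

The standard regret bound for projected gradient ascent gives, at every state,

$$\frac1K\sum_k\mathbb E\big\langle\pi'(\cdot|s)-\pi_k(\cdot|s),\hat Q_k(s,\cdot)\big\rangle\le\frac1{\eta K}+\frac{\eta\Gamma^2}2=\Gamma\sqrt{2/K}\le\frac\epsilon2.\tag{10}$$

**From regret to welfare.** Average (10) over $s\sim d'$. Given $\pi_k$, the $k$-th term is $\mathbb E[\mathcal P(\xi,\xi')\sum_{t\le T}g_k(s_t,a_t)]$, where

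$$g_k(s,a)=\frac{d'(s)}{d^{\pi_k}(s)}\Big(\frac{\pi'(a|s)}{\pi_k(a|s)}-1\Big).$$

At each state, $g_k$ has mean zero and variance at most $\tau^2/\zeta$. Since $d'\in\mathcal D$,

$$\langle d^{\pi_k},g_kA_v^{\pi_k}\rangle=\langle d',A_v^{\pi_k}\rangle=J_v(d')-J_v(\pi_k).$$

Take $C'=\max(4C^2,100)$. Theorem 2.9 now yields

$$\Lambda(d')-1\le\epsilon+\frac{2C\tau^2\mu}{\sqrt{\zeta H}}\le\epsilon+\frac{2C\tau\kappa}{\sqrt{\zeta H}}\,\Lambda^\star\le\epsilon+\epsilon\Lambda^\star.$$

Thus $\Lambda^\star\le(1+\epsilon)/(1-2\epsilon)\le1+6\epsilon$.

**Conclusion.** Let $b_v=J_v^\star/J_v(\hat\pi)$, and take expectations over both $v$ and $\hat\pi$. We have $\mathbb Eb_v=\Lambda(d^\star)\le1+6\epsilon$. So $\mathbb E\log b_v\le6\epsilon$, which is the welfare bound.

By (3), $\mathbb E[1/b_v]\le1$. The inequality $(\log b)^2\le b+1/b-2$ then gives $\mathbb E|\log b_v|\le\sqrt{6\epsilon}$. Since $xe^{-x}\le1/e$, we have $|F(bx)-F(x)|\le|\log b|/e$ for all $x\ge0$.

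By (7), $\hat\pi$ therefore keeps pace with an error whose expectation is at most $\sqrt{6\epsilon}/e+3\tau\mu/H$. Using $\mu\le5/(2u)$ and Lemma B.2,

$$\mathbb E\,\mathsf{Gap}(\hat\pi)\le\frac{2\sqrt{6\epsilon}}e+\frac{19\kappa}H\le2\sqrt\epsilon.\qquad\square$$
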